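\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bsa}{\boldsymbol{a}}
\newcommand{\bsb}{\boldsymbol{b}}
\newcommand{\bsd}{\boldsymbol{d}}
\newcommand{\bsh}{\boldsymbol{h}}
\newcommand{\bsj}{\boldsymbol{j}}
\newcommand{\bsk}{\boldsymbol{k}}
\newcommand{\bsell}{\boldsymbol{\ell}}
\newcommand{\bsv}{\boldsymbol{v}}
\newcommand{\bsx}{\boldsymbol{x}}
\newcommand{\bsy}{\boldsymbol{y}}
\newcommand{\bsz}{\boldsymbol{z}}
\newcommand{\bstau}{\boldsymbol{\tau}}
\newcommand{\bsgamma}{\boldsymbol{\gamma}}
\newcommand{\bszero}{\boldsymbol{0}}
\newcommand{\rd}{\,{\rm d}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
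\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\uu}{\mathfrak{u}}
\newcommand{\vv}{\mathfrak{v}}
\DeclareMathOperator{\wal}{wal}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{Corrected quasi-Monte Carlo rules for mixture distributions with optimal dependence on the number of components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider worst-case integration with respect to a mixture of $r$ product distributions, for integrands with bounded mixed first derivatives measured in a weighted $p$-norm. Cui, Dick and Pillichshammer proved an error bound of order $r/N$, up to logarithmic and dimension-dependent factors, where $N$ is the number of function values. We determine the correct power of $r$ in bounds that hold uniformly in the dimension.

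Let $1/p+1/q=1$ and let the coordinate weights be $j^{-\alpha}$ with $\alpha>(1+1/q)/2$. For all $1\le r\le N$ the minimal error for the hardest mixture is $r^{\theta}N^{-1+o(1)}$, where $\theta=\max\{0,1/2+1/q-\alpha\}<1/2$. The upper bound holds for general weights and arbitrary marginal distributions. It is attained by a linear rule with real coefficients, in which shifted digital nets are corrected by further nets that never alias a Walsh frequency to one of lower level. The lower bound holds for all deterministic algorithms.
\end{abstract}

\noindent\textbf{Keywords:} Mixture distributions, quasi-Monte Carlo, digital nets, weighted spaces, lower bounds

\section{Introduction}

The subject of this paper is the computation of integrals
\begin{equation*}
\int_{[\bsa,\bsb]} f(\bsx)\rd\mu(\bsx)
\end{equation*}
over an interval $[\bsa,\bsb]\subset\RR^s$, where $s$ may be large and $\mu$ is a convex combination of $r$ product distributions. We ask how the error that can be achieved with $N$ values of $f$ depends on $r$.

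For the uniform distribution, quasi-Monte Carlo (QMC) rules converge at a rate close to $N^{-1}$, with constants independent of $s$, if the importance of the variables decays fast enough. Following Sloan and Wo\'zniakowski \cite{SW98}, this decay is described by weights $\gamma_\uu$, $\uu\subseteq[s]:=\{1,\ldots,s\}$; see \cite{DP10} for an account. Product distributions can be treated by coordinate-wise inversion \cite{DP21}.

Cui, Dick and Pillichshammer \cite{CDP} apply inversion to each component of a mixture, using initial segments of a digital $(t,s)$-sequence. To state their result, put
\begin{equation}\label{def:G}
G_\lambda(K):=\Bigg(\sum_{\emptyset\ne\uu\subseteq[s]}\Big(\gamma_\uu\prod_{j\in\uu}K(b_j-a_j)\Big)^\lambda\Bigg)^{1/\lambda}.
\end{equation}
If $r$ components are needed to cover the mass $1-\delta/N$, then \cite[Theorem~1]{CDP} bounds the error by
\begin{equation}\label{CDPbound}
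\|f\|_{p,s,\bsgamma}\,\frac{\delta+3r-2}{N}\,\big[1+5\cdot2^t\log(2N)\,G_q(3\log N)\big],
\end{equation}
where $1/p+1/q=1$ and the norm is recalled in \eqref{def:norm}. For product weights with $\sum_j\gamma_j(b_j-a_j)<\infty$ the quantity $G_q(3\log N)$ is $O(N^\varepsilon)$ uniformly in $s$,\footnote{In \cite{CDP} this is stated for $q$-summable weights. For $q>1$ that condition is too weak: on the unit cube with $\gamma_j=j^{-\alpha}$, $\alpha<1$ and $s$ large, a single term in \eqref{def:G} gives $G_q(3\log N)\ge3^{\lfloor(\log N)^{1/\alpha}\rfloor}$.} whereas $t$ grows with $s$. The factor $r$ is inherent in their algorithm. If all components and their coefficients coincide, it may use only $N/r$ distinct points.

Other work on mixtures addresses this loss. Klebanov and Sullivan \cite{KS} transport one QMC point set to the whole mixture; the resulting rates require regularity of the transformed integrand. Ho, Owen and Pan \cite{HOP} study randomized QMC and the allocation of points to components. When the errors of the components are uncorrelated they add in the mean square, which leads to $\sqrt r$ in place of $r$.

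Alternatively one can ignore the mixture structure. In fixed dimension every probability measure admits point sets with star discrepancy $O((\log N)^{s-1/2}/N)$, by Aistleitner, Bilyk and Nikolov \cite{ABN}, who improved a bound of Aistleitner and Dick \cite{AD}. Nearly matching lower bounds are due to M.~Ullrich \cite{Ull}. For reproducing kernel Hilbert spaces and arbitrary measures, the error can be bounded in terms of singular numbers; see Dolbeault, Krieg and M.~Ullrich \cite{DKU} and, for positive rules, Neumayer, Sch\"afer and T.~Ullrich \cite{NSU}. Such bounds do not involve $r$, but uniformly in $s$ they may lose a power of $N$.

We show that, uniformly in the dimension, the correct order is in general smaller than all of these. For $\gamma_j=j^{-\alpha}$ with $\alpha>(1+1/q)/2$, which includes every $\alpha>1$, it is
\begin{equation}\label{order}
\frac{r^\theta}{N^{1+o(1)}},\qquad \theta=\max\Big\{0,\frac12+\frac1q-\alpha\Big\},\qquad 1\le r\le N.
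\end{equation}
The case $r=N$ shows that a bound valid for all measures cannot be better than $N^{\theta-1-o(1)}$. Hence, if $\theta>0$ and $r=N^\beta$ with $0<\beta<1$, then \eqref{order} improves on $r/N$, on $\sqrt r/N$ and on every bound for general measures by a power of $N$. For example, let $p=\infty$, $\alpha=5/4$ and $r=\sqrt N$. Then $r/N=N^{-1/2}$, the other two approaches give at best $N^{-3/4}$, and the true order is $N^{-7/8}$. The contribution of the paper is this dependence on $r$, which to our knowledge has not been determined before.

Section~\ref{sec:background} fixes the notation. In Section~\ref{sec:upper} we construct the algorithm and prove the upper bound for general weights (Theorem~\ref{thm:upper}). The algorithm starts from a randomly shifted version of the rule in \cite{CDP} and removes its error on the coarse Walsh functions of the $r$ most important sets of variables. Done with arbitrary random points, this correction would cause errors of Monte Carlo type on the coarse Walsh functions of all other sets. The main new ingredient is a family of digital nets for which this cannot happen (Lemma~\ref{le:alias}). It combines the colour coding of Alon, Yuster and Zwick \cite{AYZ} with K\"ammerer's idea \cite{Kae} of distributing frequencies over several random point sets. A last correction uses Smolyak's differences \cite{Smo} as control variates, a device familiar from, e.g., \cite{BST}.

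In Section~\ref{sec:lower} we prove the matching lower bound (Theorem~\ref{thm:lower}). It uses bump functions in the manner of Bakhvalov \cite{Bak} and Warren's method of counting sign patterns \cite{War}. A related counting argument produces hard measures in fixed dimension in \cite{Ull}.

\section{Background on weighted spaces and digital nets}\label{sec:background}

\subsection{The class of integrands}

We work with the norm of \cite{CDP}. Let $\bsgamma=\{\gamma_\uu\}_{\uu\subseteq[s]}$ be positive weights and $p\in[1,\infty]$. For $f$ with continuous mixed derivatives $\partial_\uu f=\partial^{|\uu|}f/\partial\bsx_\uu$, $\uu\subseteq[s]$, let
\begin{equation}\label{def:norm}
\|f\|_{p,s,\bsgamma}:=\Bigg(\sum_{\uu\subseteq[s]}\big(\gamma_\uu^{-1}\|\partial_\uu f\|_\infty\big)^p\Bigg)^{1/p},
\end{equation}
with a maximum if $p=\infty$. The affine map from $[\bsa,\bsb]$ to $[0,1]^s$ preserves product distributions. It also preserves \eqref{def:G} and \eqref{def:norm} if $\gamma_\uu$ is replaced by $\gamma_\uu\prod_{j\in\uu}(b_j-a_j)$. All constructions and proofs are therefore given on $[0,1]^s$.

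A \emph{linear rule} is a functional $f\mapsto\sum_i w_if(\bsx_i)$ with finitely many nodes and real coefficients. We identify it with a signed measure, and we write $\eta(f)=\int f\rd\eta$ for any finite signed measure $\eta$.

For $x\in[0,1]$ let $x=\sum_{i\ge1}x^{(i)}2^{-i}$ be the binary expansion, with infinitely many zero digits unless $x=1$. For $\bsell\in\NN_0^s$ put $|\bsell|=\sum_j\ell_j$ and $\supp\bsell=\{j:\ell_j\ne0\}$. Let $[\bsx]_{\bsell}$ be the point obtained by keeping the first $\ell_j$ digits of each $x_j$. The sets on which $[\bsx]_{\bsell}$ is constant form a partition $\cD_{\bsell}$ of the cube into $2^{|\bsell|}$ dyadic intervals. With $\uu=\supp\bsell$ and $\boldsymbol 1_\vv$ the indicator vector of $\vv$, define
\[
\Delta_{\bsell}f(\bsx):=\sum_{\vv\subseteq\uu}(-1)^{|\vv|}f\big([\bsx]_{\bsell-\boldsymbol 1_\vv}\big).
\]
This function is constant on each interval of $\cD_{\bsell}$ and depends linearly on $2^{|\bsell|}$ values of $f$. It is a mixed difference with step sizes at most $2^{-\ell_j}$, $j\in\uu$, and the sum over $\bsell\in\{0,\ldots,l\}^s$ telescopes to $f([\bsx]_{(l,\ldots,l)})$. Therefore
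\begin{equation}\label{decomp}
\|\Delta_{\bsell}f\|_\infty\le2^{-|\bsell|}\|\partial_\uu f\|_\infty\qquad\text{and}\qquad f=\sum_{\bsell\in\NN_0^s}\Delta_{\bsell}f,
\end{equation}
where the series converges absolutely and uniformly.

\subsection{Walsh functions and shifted digital nets}

For $k=\sum_{i\ge1}k^{(i)}2^{i-1}\in\NN_0$ let $\wal_k(x)=(-1)^{\sum_ik^{(i)}x^{(i)}}$. Let $\lev(k)$ be the largest $i$ with $k^{(i)}=1$, and $\lev(0)=0$. For $\bsk\in\NN_0^s$ put $\wal_{\bsk}(\bsx)=\prod_j\wal_{k_j}(x_j)$ and call $\lev(\bsk)=\sum_j\lev(k_j)$ the \emph{level} of $\bsk$. The Walsh functions are an orthonormal basis of $L_2([0,1]^s)$, and $\wal_{\bsk}\wal_{\bsk'}=\wal_{\bsk\oplus\bsk'}$, where $\oplus$ is digit-wise addition modulo $2$. For $k\ge1$ the function $x\mapsto\int_0^x\wal_k$ is bounded by $2^{-\lev(k)}$, so
\begin{equation}\label{walint}
\Big|\int_I\wal_k(x)\rd x\Big|\le2^{1-\lev(k)}\quad\text{for every interval }I\subseteq[0,1]\text{ and }k\in\NN_0.
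\end{equation}

Let $\cB_{\bsell}=\{\bsk\in\NN_0^s:k_j<2^{\ell_j}\text{ for all }j\}$. The functions $\wal_{\bsk}$, $\bsk\in\cB_{\bsell}$, span the step functions on $\cD_{\bsell}$. For a finite signed measure $\eta$ write $\widehat\eta(\bsk)=\eta(\wal_{\bsk})$ and define the seminorm
\[
\sigma_{\bsell}(\eta):=\Big(\sum_{\bsk\in\cB_{\bsell}}\widehat\eta(\bsk)^2\Big)^{1/2}=\Big(2^{|\bsell|}\sum_{I\in\cD_{\bsell}}\eta(I)^2\Big)^{1/2},
\]
where the second equality is Parseval's identity. By the Cauchy--Schwarz inequality and \eqref{decomp},
\begin{equation}\label{pairing}
|\eta(\Delta_{\bsell}f)|\le2^{-|\bsell|}\,\sigma_{\bsell}(\eta)\,\|\partial_\uu f\|_\infty,\qquad\uu=\supp\bsell.
\end{equation}

We regard elements of $\FF_2^{s\times\NN}$ as arrays of binary digits of points of the cube, and we evaluate Walsh functions on arrays by the same formula.

\begin{definition}
The \emph{digital net} $\cP$ with generators $\bsz_1,\ldots,\bsz_h\in\FF_2^{s\times\NN}$ is the multiset of their $2^h$ linear combinations over $\FF_2$. Its \emph{dual} is $\cP^\perp=\{\bsk\in\NN_0^s:\wal_{\bsk}(\bsz_i)=1\text{ for all }i\}$.
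\end{definition}

A \emph{random array} has independent, uniformly distributed digits. Every net below is shifted by a random array $\bsd$. Each element of $\cP\oplus\bsd$ is then uniformly distributed and is almost surely the binary expansion of the point it represents. We have
\begin{equation}\label{char}
\frac1{|\cP|}\sum_{\bsy\in\cP\oplus\bsd}\wal_{\bsk}(\bsy)=\wal_{\bsk}(\bsd)\,\mathbf 1[\bsk\in\cP^\perp].
\end{equation}
Thus, for fixed $\cP$ and $g\in L_2$ with Walsh coefficients $\widehat g(\bsk)$, the mean of $g$ over $\cP\oplus\bsd$ is an unbiased estimate of $\int g$ with variance
\begin{equation}\label{var}
\sum_{\bsk\in\cP^\perp\setminus\{\bszero\}}\widehat g(\bsk)^2.
\end{equation}
If the $h$ generators are independent random arrays, then
\begin{equation}\label{prob}
\PP(\bsk\in\cP^\perp)=2^{-h}\qquad\text{for every }\bsk\ne\bszero.
\end{equation}
More on Walsh functions and digital nets can be found in \cite{DP10}.

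\section{Corrected quasi-Monte Carlo rules for mixtures of product distributions}\label{sec:upper}

Consider a probability measure of the form
\begin{equation}\label{mix}
\mu=\sum_{i=1}^rc_i\mu_i+c_0\mu_0,\qquad c_i\ge0,\quad\sum_{i=0}^rc_i=1.
\end{equation}
Here $\mu_1,\ldots,\mu_r$ are products of one-dimensional Borel probability measures. The remainder $\mu_0$ is an arbitrary Borel probability measure; it may collect the light components of a longer mixture. For $i\ge1$ let $\Phi_i^{-1}$ apply the quantile functions of the marginals of $\mu_i$ coordinate-wise. It maps the uniform distribution to $\mu_i$.

\subsection{The algorithm}

Fix $\varepsilon\in(0,1/4]$. In this section $C$ denotes constants that depend only on $\varepsilon$. Let $n=2^m$ with $m\in\NN$, and assume that
\begin{equation}\label{assume}
1\le r\le n\qquad\text{and}\qquad c_0\le\sqrt{r/n}.
\end{equation}
Enumerate the non-empty subsets of $[s]$ as $\uu_1,\uu_2,\ldots$ so that $g_J:=K^{|\uu_J|}\gamma_{\uu_J}$ is non-increasing in $J$. The constant $K=K(\varepsilon)$ is specified in the proof of Theorem~\ref{thm:upper}. Separate random draws below are independent.

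\paragraph{Step 1: one net for each component.} Draw random arrays $\bsz_1,\ldots,\bsz_m$ and $\bsd_1,\ldots,\bsd_r$, and draw $\bsx_1,\ldots,\bsx_n$ from $\mu_0$. Let $\cP_h$ be generated by $\bsz_1,\ldots,\bsz_h$, and let $m_i\le m$ be the least non-negative integer with $2^{m_i}\ge c_in$. Put
\[
Q_1(f):=\sum_{i=1}^r\frac{c_i}{2^{m_i}}\sum_{\bsy\in\cP_{m_i}\oplus\bsd_i}f(\Phi_i^{-1}(\bsy))+\frac{c_0}n\sum_{i=1}^nf(\bsx_i),\qquad\eta_1:=\mu-Q_1.
\]
Since $2^{m_i}\le1+2c_in$, this rule has at most $4n$ nodes.

\paragraph{Step 2: correction on the $r$ leading sets of variables.} Choose $\kappa=\kappa(\varepsilon)\in(0,1]$ so small that $(2{\rm e}^3(1+1/\kappa)^2)^\kappa\le2^{\varepsilon/2}$. Set
\[
D=\lceil\kappa m\rceil,\qquad\cH=\{\bsh\in\NN_0^D:|\bsh|\le m\},\qquad H=|\cH|,\qquad T=\big\lceil2{\rm e}^D\log(4(m+1)Hn)\big\rceil,
\]
and let $m'$ be the least integer with $2^{m'}\ge2(m+1)Hn$. We have $H=\binom{m+D}{D}\le({\rm e}(1+1/\kappa))^D$ and $T\le Cm{\rm e}^D$, so that
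\begin{equation}\label{overhead}
(m+1)\,T\,H^2\,2^D\le Cm^2n^{\varepsilon/2}\le Cn^\varepsilon.
\end{equation}

The frequencies to be corrected are
\[
\cK:=\big\{\bsk\ne\bszero:\ \supp\bsk\subseteq\uu_J\text{ and }2^{\lev(\bsk)}\le n/J\text{ for some }J\le r\text{ with }|\uu_J|\le D\big\}.
\]
If $|\uu|\le D$ and $l\le m$, at most $H2^l$ frequencies supported in $\uu$ have level at most $l$. Indeed, there are at most $H$ possible vectors $(\lev(k_j))_{j\in\uu}$, and each belongs to at most $2^l$ frequencies. Together with $\sum_{J\le r}1/J\le m+1$ this gives
\begin{equation}\label{count}
|\cK|\le(m+1)Hn,\qquad|\{\bsk\in\cK:\lev(\bsk)\le l\}|\le rH2^l\quad\text{for all }l\in\NN_0.
\end{equation}

For each round $t\in[T]$ draw a uniformly distributed colouring $\chi_t:[s]\to[D]$ and a net $\cZ_t$ with $m'$ random generators. Round $t$ \emph{resolves} $\bsk\in\cK$ if
\begin{itemize}
\item[(a)] $\chi_t$ is injective on $\supp\bsk$, and
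\item[(b)] $\bsk\oplus\bsk'\notin\cZ_t^\perp$ for all $\bsk'\in\cK\setminus\{\bsk\}$.
\end{itemize}
Condition (a) has probability at least $D!/D^D\ge{\rm e}^{-D}$. Condition (b) has probability at least $1/2$, by \eqref{prob} and \eqref{count}. Hence the probability that some $\bsk\in\cK$ is resolved in no round is at most $|\cK|\exp(-T{\rm e}^{-D}/2)\le1/4$. We redraw all $T$ rounds until every $\bsk\in\cK$ is resolved. This increases the probability of any event by a factor of at most $4/3$.

For $t\in[T]$ and $\bsh\in\cH$ define arrays $\bstau_1,\ldots,\bstau_D$ as follows. If $h_i\ge1$, then $\bstau_i$ has a one in digit $h_i$ of every coordinate $j$ with $\chi_t(j)=i$, and zeros elsewhere. If $h_i=0$, then $\bstau_i$ is zero. Let $\cP_{t,\bsh}$ be the net generated by $\bstau_1,\ldots,\bstau_D$ and the generators of $\cZ_t$, and draw a random array $\bsd_{t,\bsh}$.

Each $\bsk\in\cK$ is assigned to one pair $(t,\bsh)$. We take the first round $t$ that resolves $\bsk$, put $h_{\chi_t(j)}=\lev(k_j)$ for $j\in\supp\bsk$, and set the other entries of $\bsh$ to zero. Writing $\cP(\bsk)$ and $\bsd(\bsk)$ for the net and the shift of this pair, we define
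\[
Q_2(f):=\sum_{\bsk\in\cK}\frac{\widehat\eta_1(\bsk)}{2^{D+m'}}\sum_{\bsy\in\cP(\bsk)\oplus\bsd(\bsk)}\wal_{\bsk}(\bsy)f(\bsy),\qquad\eta_2:=\eta_1-Q_2.
\]
By \eqref{overhead}, $Q_2$ has at most $TH2^{D+m'}\le Cn^{1+\varepsilon}$ nodes.

\paragraph{Step 3: removal of the largest remaining terms.} Let $1/p+1/q=1$ and put
\[
\zeta:=\frac{2}{1+1/q}\in[1,\min\{q,2\}],\qquad\omega:=\sum_{l\ge1}2^{-\varepsilon l}\ge1.
\]
For $\bsell\ne\bszero$ with support $\uu$ let
\[
X_{\bsell}:=\gamma_\uu\,\omega^{|\uu|}\,2^{-(1-\varepsilon)|\bsell|}\,\sigma_{\bsell}(\eta_2),\qquad\xi_{\bsell}:=2^{-|\bsell|/q}X_{\bsell},
\]
and set
\[
S:=\sum_{0<|\bsell|\le m}2^{|\bsell|}\xi_{\bsell}^\zeta,\qquad\cL:=\{\bsell:\ 0<|\bsell|\le m,\ \xi_{\bsell}^\zeta>S/n\}.
\]
Then $\sum_{\bsell\in\cL}2^{|\bsell|}\le n$. The final rule is
\begin{equation}\label{alg}
\cA(f):=Q_1(f)+Q_2(f)+\sum_{\bsell\in\cL}\eta_2(\Delta_{\bsell}f).
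\end{equation}
It is a linear rule with at most $C_1n^{1+\varepsilon}$ nodes, where $C_1=C_1(\varepsilon)\ge1$. Its nodes and coefficients do not depend on $f$. Steps 2 and 3 use $\mu$ only through the masses of dyadic intervals, which for product components are given by the marginal distribution functions.

\subsection{The error bound}

Recall the quantity $G_\lambda(K)$ from \eqref{def:G}. For product weights $\gamma_\uu=\prod_{j\in\uu}\gamma_j$ we have
\[
G_\lambda(K)^\lambda\le\exp\Big(K^\lambda\sum_{j\ge1}\big(\gamma_j(b_j-a_j)\big)^\lambda\Big),
\]
so $G_\lambda(K)$ is bounded independently of $s$ whenever this series converges.

\begin{theorem}\label{thm:upper}
For every $\varepsilon>0$ there are constants $C,K\ge1$, depending only on $\varepsilon$, with the following property. Let $1\le p,q\le\infty$ with $1/p+1/q=1$, and let
\[
0<\lambda\le\frac2{1+1/q},\qquad\theta=\max\Big\{0,\ \frac12+\frac1q-\frac1\lambda\Big\}.
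\]
Let $1\le r\le N$ and let $\mu$ be a probability measure on $[\bsa,\bsb]$ of the form \eqref{mix} with $c_0\le\sqrt{r/N}$. Then there is a linear rule $\cA$ with at most $N$ nodes such that, for all $f$ with $\|f\|_{p,s,\bsgamma}<\infty$,
\[
\Big|\int_{[\bsa,\bsb]}f\rd\mu-\cA(f)\Big|\le C\,\|f\|_{p,s,\bsgamma}\,G_\lambda(K)\,\frac{r^\theta}{N^{1-\varepsilon}}.
\]
\end{theorem}

\begin{remark}\label{re:compare}
Every $\lambda\le1$ is admissible, and always $\theta\le1/(2q)\le1/2$. For $\lambda\le2/3$ the bound does not depend on $r$, whatever the value of $p$. No quality parameter $t$ appears.

Every probability measure satisfies the hypothesis with $r=N$. If, as in \eqref{CDPbound}, $r_0$ components cover the mass $1-\delta/N$ with $0<\delta<N$, the hypothesis holds with $r=\min\{N,\max\{r_0,\lceil\delta\rceil\}\}\le\delta+3r_0-2$. In particular, Theorem~\ref{thm:upper} can replace \eqref{CDPbound} in the error estimates for hat function approximations in \cite[Theorems~2 and~3]{CDP}, even if there are more hat functions than nodes.
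\end{remark}

\begin{remark}
Unlike the rule in \cite{CDP}, the rule \eqref{alg} may have negative coefficients and nodes outside the support of $\mu$. We do not know whether positive rules can attain the same bound. We count function values only and make no claim about the cost of the construction. For fixed $s$, the theorem does not improve the known powers of $\log N$.
\end{remark}

The proof of Theorem~\ref{thm:upper} rests on the following moment bounds, which are proved in Section~\ref{sec:moments}. They say that after Step 2 the $J$th set of variables behaves as if the mixture had only $\min\{r,J\}$ components.

\begin{proposition}\label{pr:moments}
Assume \eqref{assume}. Then $\widehat\eta_2(\bszero)=0$. Moreover, there is $C_0\ge1$, depending only on $\varepsilon$ and not on the enumeration of the subsets, such that for every $\bsell$ with $\supp\bsell=\uu_J$,
\begin{align}
\EE\,\sigma_{\bsell}(\eta_2)^2&\le C_0\,n^{\varepsilon-1}\,2^{|\bsell|},\label{mom2}\\
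\EE\,\sigma_{\bsell}(\eta_2)&\le C_0^{|\uu_J|}\,n^{\varepsilon-1}\,2^{|\bsell|}\sqrt{\min\{r,J\}}.\label{mom1}
\end{align}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
It suffices to prove the bound with $N^{1-5\varepsilon}$ in the denominator for $\varepsilon\le1/4$. Put $K=C_0\omega^2$ and $G=G_\lambda(K)=(\sum_Jg_J^\lambda)^{1/\lambda}$. We first analyse \eqref{alg} under the assumption \eqref{assume}.

The function $\Delta_{\bszero}f$ is constant and $\widehat\eta_2(\bszero)=0$. Hence \eqref{decomp} and \eqref{pairing} give, with $\uu=\supp\bsell$,
\[
|\mu(f)-\cA(f)|=\Big|\sum_{\bszero\ne\bsell\notin\cL}\eta_2(\Delta_{\bsell}f)\Big|\le\sum_{\bszero\ne\bsell\notin\cL}\frac{2^{-\varepsilon|\bsell|}}{\omega^{|\uu|}}\,\frac{\|\partial_\uu f\|_\infty}{\gamma_\uu}\,X_{\bsell}.
\]
The numbers $2^{-\varepsilon|\bsell|}\omega^{-|\uu|}$ sum to one over all $\bsell$ with support $\uu$. By H\"older's inequality, the error is therefore at most $\|f\|_{p,s,\bsgamma}$ times the $\ell_q$-norm of $(X_{\bsell})_{\bszero\ne\bsell\notin\cL}$. The definition of $\cL$ yields
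\[
\Big(\sum_{0<|\bsell|\le m,\ \bsell\notin\cL}X_{\bsell}^q\Big)^{1/q}\le\Big(S\,(S/n)^{(q-\zeta)/\zeta}\Big)^{1/q}=n^{1/q}(S/n)^{1/\zeta},
\]
and the resulting bound also holds for $q=\infty$. For $|\bsell|>m$ we use $\zeta\le q$. We obtain
\begin{equation}\label{wce}
|\mu(f)-\cA(f)|\le\|f\|_{p,s,\bsgamma}\,Z,\qquad Z:=n^{1/q-1/\zeta}S^{1/\zeta}+\Big(\sum_{|\bsell|>m}X_{\bsell}^\zeta\Big)^{1/\zeta},
\end{equation}
where $Z$ does not depend on $f$.

We now bound $\EE S$. Since $1\le\zeta\le2$, H\"older's inequality and Proposition~\ref{pr:moments} give
\[
\EE\,\sigma_{\bsell}(\eta_2)^\zeta\le\big(\EE\,\sigma_{\bsell}(\eta_2)\big)^{2-\zeta}\big(\EE\,\sigma_{\bsell}(\eta_2)^2\big)^{\zeta-1}\le C_0^{|\uu_J|}n^{\varepsilon-1}2^{|\bsell|}\min\{r,J\}^{1-\zeta/2}
\]
for $\supp\bsell=\uu_J$. When this is inserted into $S$, the total exponent of $2^{|\bsell|}$ is $2-\zeta/q-\zeta+\zeta\varepsilon=\zeta\varepsilon\le2\varepsilon$. Furthermore,
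\[
\sum_{\supp\bsell=\uu,\ |\bsell|\le m}2^{2\varepsilon|\bsell|}\le n^{3\varepsilon}\omega^{|\uu|}\qquad\text{and}\qquad C_0\,\omega^{\zeta+1}\le K^\zeta.
\]
Since the $g_J$ are non-increasing, $g_J\le GJ^{-1/\lambda}$. Using also $\lambda\le\zeta$, we get
\begin{align*}
\EE S&\le n^{4\varepsilon-1}\sum_Jg_J^\zeta\min\{r,J\}^{1-\zeta/2}\\
&\le n^{4\varepsilon-1}G^\zeta\max_{J\ge1}J^{1-\zeta/\lambda}\min\{r,J\}^{1-\zeta/2}
\le n^{4\varepsilon-1}G^\zeta\,r^{\max\{0,\,2-\zeta/2-\zeta/\lambda\}}.
\end{align*}
Because $2/\zeta=1+1/q$, the last exponent of $r$ equals $\zeta\theta$. By Jensen's inequality, the first term of $Z$ has expectation at most
\[
n^{1/q-2/\zeta+4\varepsilon}\,G\,r^\theta=n^{4\varepsilon-1}\,G\,r^\theta.
\]

For $|\bsell|>m$ we have $2^{-(1/2-\varepsilon)|\bsell|}\le n^{2\varepsilon-1/2}2^{-\varepsilon|\bsell|}$. Together with \eqref{mom2} this shows that
\[
(\EE X_{\bsell}^\zeta)^{1/\zeta}\le(\EE X_{\bsell}^2)^{1/2}\le C_0\,\gamma_\uu\,\omega^{|\uu|}\,2^{-\varepsilon|\bsell|}\,n^{3\varepsilon-1}.
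\]
Thus the second term of $Z$ has expectation at most $n^{3\varepsilon-1}(\sum_Jg_J^\zeta)^{1/\zeta}\le n^{3\varepsilon-1}G$. Altogether $\EE Z\le2Gr^\theta n^{4\varepsilon-1}$. With probability at least $1/2$ the construction therefore produces a rule with
\begin{equation}\label{final}
Z\le4\,G\,r^\theta\,n^{4\varepsilon-1}.
\end{equation}

It remains to choose $n$. If $N\ge C_12^{1+\varepsilon}$, let $n=2^m$ be maximal with $C_1n^{1+\varepsilon}\le N$. Then $N^{1-\varepsilon}/C\le n\le N$. If $r\le n$, then \eqref{assume} holds. If $r>n$, we regard all of $\mu$ as the remainder and add $n$ components with coefficient zero, so that \eqref{assume} holds with $n$ in place of $r$. In both cases \eqref{wce} and \eqref{final} give the claim. If $N<C_12^{1+\varepsilon}$, we take $\cA(f)=f(\bszero)$. By \eqref{decomp} and $\lambda\le q$, its error is at most $\sum_{\uu\ne\emptyset}\|\partial_\uu f\|_\infty\le\|f\|_{p,s,\bsgamma}G$, which suffices because $N$ is bounded.
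\end{proof}

\subsection{Moment bounds for the first two steps}\label{sec:moments}

We assume \eqref{assume} throughout. The first lemma expresses the cancellation between independently shifted components. Its proof uses the averaging argument with Jensen's inequality that is standard for lattice rules \cite{SW01}.

\begin{lemma}\label{le:step1}
We have $\widehat\eta_1(\bszero)=0$ and $\EE\,\widehat\eta_1(\bsk)^2\le1/n$ for all $\bsk$. If $\supp\bsell=\uu\ne\emptyset$, then
\[
\EE\,\sigma_{\bsell}(\eta_1)\le C^{|\uu|}\,n^{\varepsilon-1}\,2^{|\bsell|}\sqrt r.
\]
\end{lemma}

\begin{proof}
Write $\eta_1=\sum_{i=0}^rc_ie_i$, where $e_i$ is $\mu_i$ minus the empirical measure of the nodes used for $\mu_i$. Each $e_i$ has total mass zero. Given $\bsz=(\bsz_1,\ldots,\bsz_m)$, the $e_i$ are independent and centred. Applying \eqref{var} and \eqref{prob} to $g=\wal_{\bsk}\circ\,\Phi_i^{-1}$ gives
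\[
\EE\,\widehat\eta_1(\bsk)^2\le\sum_{i=1}^rc_i^22^{-m_i}+\frac{c_0^2}n\le\frac1n.
\]

For the last claim, the remainder satisfies
\[
\EE\,\sigma_{\bsell}(c_0e_0)\le c_0\,(2^{|\bsell|}/n)^{1/2}\le2^{|\bsell|}\sqrt r/n.
\]
Let $i\ge1$ and $I\in\cD_{\bsell}$. Quantile functions are monotone, so the preimage of $I$ under $\Phi_i^{-1}$ is a product of intervals, with full intervals in the coordinates outside $\uu$. By \eqref{walint} and \eqref{var},
\[
\EE\big[e_i(I)^2\mid\bsz\big]\le4^{|\uu|}W_{m_i}^2,\qquad\text{where}\quad W_h^2:=\sum_{\bsk\in\cP_h^\perp\setminus\{\bszero\},\ \supp\bsk\subseteq\uu}4^{-\lev(\bsk)}.
\]
Conditional independence and $c_i\le2^{m_i}/n$ now give
\[
\EE\Big[\sigma_{\bsell}\Big(\sum_{i=1}^rc_ie_i\Big)\Bigm|\bsz\Big]\le2^{|\bsell|+|\uu|}\Big(\sum_{i=1}^rc_i^2W_{m_i}^2\Big)^{1/2}\le2^{|\bsell|+|\uu|}\,\frac{\sqrt r}n\sum_{h=0}^m2^hW_h.
\]
Let $\beta=1/(1-\varepsilon)\in(1,2)$. The $\ell_2$-norm is at most the $\ell_\beta$-norm, so \eqref{prob} yields
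\[
\EE W_h\le(\EE W_h^\beta)^{1/\beta}\le\Big(2^{-h}\Big(\sum_{k\ge0}2^{-\beta\lev(k)}\Big)^{|\uu|}\Big)^{1/\beta}\le C^{|\uu|}2^{-(1-\varepsilon)h}.
\]
The claim follows from $\sum_{h\le m}2^{\varepsilon h}\le Cn^\varepsilon$.
\end{proof}

The next lemma explains the generators $\bstau_i$: correcting a frequency never disturbs a frequency of lower level, whichever variables the latter involves.

\begin{lemma}\label{le:alias}
Let $\bsk\in\cK$ and $\bsk'\in\NN_0^s$ satisfy $\bsk\oplus\bsk'\in\cP(\bsk)^\perp$. Then $\lev(\bsk')\ge\lev(\bsk)$, and either $\bsk'=\bsk$ or $\bsk'\notin\cK$.
\end{lemma}

\begin{proof}
Let $(t,\bsh)$ be the pair assigned to $\bsk$. The second assertion follows from $\cP(\bsk)^\perp\subseteq\cZ_t^\perp$ and condition (b).

Let $j\in\supp\bsk$ and $i=\chi_t(j)$. By (a), $j$ is the only coordinate of colour $i$ in $\supp\bsk$, and $h_i$ is the position of the leading digit of $k_j$. Hence $\wal_{\bsk}(\bstau_i)=-1$, and the hypothesis implies $\wal_{\bsk'}(\bstau_i)=-1$. So there is a coordinate $j'$ of colour $i$ for which digit $h_i$ of $k'_{j'}$ is one. In particular $\lev(k'_{j'})\ge h_i=\lev(k_j)$. Different $j\in\supp\bsk$ have different colours and thus give different $j'$. Summation over $j$ proves the first assertion.
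\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:moments}]
By \eqref{char},
\begin{equation}\label{Q2hat}
\widehat Q_2(\bsk')=\sum_{\bsk\in\cK}\widehat\eta_1(\bsk)\,\wal_{\bsk\oplus\bsk'}(\bsd(\bsk))\,\mathbf 1[\bsk\oplus\bsk'\in\cP(\bsk)^\perp].
\end{equation}
Lemma~\ref{le:alias} shows that $\widehat Q_2(\bszero)=0$ and that $\widehat Q_2=\widehat\eta_1$ on $\cK$. Hence $\widehat\eta_2$ vanishes on $\cK\cup\{\bszero\}$, and
\begin{equation}\label{split}
\sigma_{\bsell}(\eta_2)\le\sigma_{\bsell}(\eta_1)+Y_{\bsell},\qquad Y_{\bsell}^2:=\sum_{\bsk'\in\cB_{\bsell}\setminus\cK}\widehat Q_2(\bsk')^2.
\end{equation}

Fix $\bsk'\in\cB_{\bsell}\setminus\cK$. Given Step 1 and the $T$ rounds, the random signs $\wal_{\bsk\oplus\bsk'}(\bsd(\bsk))$, $\bsk\in\cK$, are orthonormal. Indeed, they are centred, and any two are either independent or distinct Walsh functions of the same shift. By Lemma~\ref{le:alias}, only those $\bsk$ with $\lev(\bsk)\le\lev(\bsk')\le|\bsell|$ contribute to \eqref{Q2hat}. For each of them the indicator is independent of Step 1, and it vanishes unless $\bsk\oplus\bsk'\in\cZ_t^\perp$ for some $t$. This has probability at most $\frac43T2^{-m'}$. From Lemma~\ref{le:step1}, \eqref{count} and the choice of $m'$ we obtain
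\[
\EE\,\widehat Q_2(\bsk')^2\le\frac{4T}{3n2^{m'}}\,\big|\{\bsk\in\cK:\lev(\bsk)\le|\bsell|\}\big|\le\frac Tn\min\Big\{1,\frac{r2^{|\bsell|}}n\Big\}.
\]
Summation over $\bsk'$ gives
\[
\EE Y_{\bsell}^2\le T\,\frac{2^{|\bsell|}}n\qquad\text{and}\qquad\EE Y_{\bsell}\le\sqrt{Tr}\,\frac{2^{|\bsell|}}n.
\]
Since $T\le Cn^\varepsilon$, Lemma~\ref{le:step1} and \eqref{split} yield \eqref{mom2} as well as
\begin{equation}\label{momr}
\EE\,\sigma_{\bsell}(\eta_2)\le C^{|\uu_J|}\,n^{\varepsilon-1}\,2^{|\bsell|}\sqrt r.
\end{equation}

This proves \eqref{mom1} for $J>r$. For $J\le r$ there are three cases.
\begin{itemize}
\item If $|\uu_J|>D$, then $\sqrt r\le2^{m/2}\le2^{|\uu_J|/(2\kappa)}$, and \eqref{mom1} follows from \eqref{momr}.
\item If $2^{|\bsell|}>n/J$, then $(2^{|\bsell|}/n)^{1/2}\le2^{|\bsell|}\sqrt J/n$, and \eqref{mom1} follows from \eqref{mom2}.
\item If $|\uu_J|\le D$ and $2^{|\bsell|}\le n/J$, then $\cB_{\bsell}\subseteq\cK\cup\{\bszero\}$, and $\sigma_{\bsell}(\eta_2)=0$.
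\end{itemize}
No property of the enumeration was used, so the proof is complete.
\end{proof}

\section{Lower bounds for mixtures of product distributions}\label{sec:lower}

In this section the domain is $[0,1]^s$ and $\gamma_\uu=\prod_{j\in\uu}j^{-\alpha}$. We first construct a distribution with about $r$ atoms that is hard to integrate with a small multiple of $r$ nodes. We then multiply it by the uniform distribution in one further variable.

\subsection{A discrete distribution that cannot be compressed}

We use the following theorem of Warren \cite[Theorem~3]{War}. If $P_1,\ldots,P_M$ are real polynomials of degree at most $d$ in $w\le M$ variables, then at most $(4{\rm e}dM/w)^w$ vectors in $\{-1,1\}^M$ occur as $(\operatorname{sgn}P_1,\ldots,\operatorname{sgn}P_M)$.

Write $\bsy\in\RR^{d\times L}$ as $d$ blocks $\bsy_1,\ldots,\bsy_d\in\RR^L$. We call $F$ a \emph{bounded form} if
\[
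F(\bsy)=\sum_{\bsj\in[L]^d}\beta_{\bsj}\,y_{1,j_1}\cdots y_{d,j_d}\qquad\text{with }|\beta_{\bsj}|\le1\text{ for all }\bsj.
\]

\begin{lemma}\label{le:hard}
Let $d\ge2$ and let $A\ge1$ satisfy $16d\log(4{\rm e}A)\le A$. Let $L$ be a power of two with $R:=L^{d-1}\ge A$, and put $M=L^d$ and $\Lambda=\sqrt{2\log(8M)}$. Then there are $\bsv_1,\ldots,\bsv_R\in[-1,1]^{d\times L}$ with the following property. For any set of at most $R/A$ points in $\RR^{d\times L}$ there is a bounded form $F$ that vanishes on this set and satisfies
\[
\frac1R\sum_{i=1}^RF(\bsv_i)\ge\frac M{4\Lambda\sqrt R}.
\]
\end{lemma}

\begin{proof}
Let $\phi(\bsy)=\bsy_1\otimes\cdots\otimes\bsy_d\in\RR^M$, and let $\mathcal T$ be the set of sums of $\lfloor R/A\rfloor$ such tensors. It contains the linear span of any $\lfloor R/A\rfloor$ or fewer of them. The entries of an element of $\mathcal T$ are polynomials of degree $d$ in $w=\lfloor R/A\rfloor dL\le dM/A$ variables. Warren's bound increases with $w$ in this range, so the elements of $\mathcal T$ without zero entries have at most $(4{\rm e}A)^{dM/A}\le{\rm e}^{M/16}$ sign patterns.

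Let $\Sigma\in\{-1,1\}^M$ be uniformly distributed. We view it as an $R\times L$ matrix with rows indexed by $(j_1,\ldots,j_{d-1})$. By Hoeffding's inequality, $\Sigma$ differs from a given pattern in fewer than $M/4$ places with probability at most ${\rm e}^{-M/8}$. As $M\ge A\ge16$, the probability that this happens for one of the above patterns is at most $1/{\rm e}$.

Let $U$ be the $(d-1)$-fold Kronecker power of an $L\times L$ Hadamard matrix, so that $U^\top U$ is $R$ times the identity. Each entry of $B:=R^{-1/2}U\Sigma$ exceeds $\Lambda$ in modulus with probability at most $2{\rm e}^{-\Lambda^2/2}=1/(4M)$. Since $1/{\rm e}+1/4<1$, we can fix $\Sigma$ so that all entries of $B$ lie in $[-\Lambda,\Lambda]$ and $\Sigma$ differs from each of the above patterns in at least $M/4$ places.

Row $i$ of $U$ is a tensor product of $d-1$ vectors in $\{-1,1\}^L$. Take these as the first $d-1$ blocks of $\bsv_i$, and take row $i$ of $B/\Lambda$ as the last block. Then
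\[
\overline\phi:=\frac1R\sum_{i=1}^R\phi(\bsv_i)=\frac{U^\top B}{R\Lambda}=\frac\Sigma{\Lambda\sqrt R}.
\]
Hence every element of $\mathcal T$ without zero entries has $\ell_1$-distance at least $M/(4\Lambda\sqrt R)$ from $\overline\phi$. These elements are dense in $\mathcal T$, because the entries are non-zero polynomials, so the same holds on all of $\mathcal T$.

In particular, the span of the tensors $\phi(\bsy)$ at the given points has at least this distance from $\overline\phi$. By the Hahn--Banach theorem there is a vector $(\beta_{\bsj})\in[-1,1]^M$ that is orthogonal to the span and has inner product at least $M/(4\Lambda\sqrt R)$ with $\overline\phi$. This vector defines $F$.
\end{proof}

\subsection{The optimal dependence on the number of components}

\begin{theorem}\label{thm:lower}
Let $1\le p,q\le\infty$ with $1/p+1/q=1$, let $\alpha\ge1/q$, and put $\theta=\max\{0,1/2+1/q-\alpha\}$. For every $\varepsilon\in(0,1)$ there is $c>0$ with the following property. For all $1\le r\le N$ there are a dimension $s$ and a mixture $\mu$ of at most $r$ product distributions on $[0,1]^s$, all with positive continuous densities, such that for any $N$ points there is a function $f$ that vanishes at these points and satisfies
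\[
\|f\|_{p,s,\bsgamma}\le1\qquad\text{and}\qquad\int f\rd\mu\ge c\,\frac{r^{\theta-\varepsilon}}N.
\]
\end{theorem}

\begin{proof}
We may allow Dirac measures as marginals. Indeed, for fixed $s$ the functions in the unit ball are uniformly Lipschitz continuous. Replacing each Dirac measure by a sufficiently concentrated positive continuous density therefore changes all their integrals by an arbitrarily small amount. The constants $c,C$ in this proof depend only on $\alpha$, $p$ and $\varepsilon$.

Let $\psi(x)=x^2(1-x)^2$ on $[0,1]$ and $\psi=0$ elsewhere. Then $\psi\in C^1(\RR)$, $|\psi|\le1$, $|\psi'|\le1$ and $\int\psi=1/30$. For $V\in\NN$ and $0\le h<V$, the function $\psi_h(x)=V^{-1}\psi(Vx-h)$ vanishes outside $I_h=(h/V,(h+1)/V)$ and has integral $1/(30V^2)$.

First let $s=1$, let $\mu$ be uniform and let $V=2N$. At least $N$ of the intervals $I_h$ contain no node. The sum of the corresponding $\psi_h$ has norm at most $2$ and integral at least $1/(120N)$. This settles the case $\theta=0$ and the case where $r$ is bounded by a constant.

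Now let $\theta>0$, so that $0\le\alpha-1/q<1/2$. Fix $d$ with $1/(d-1)\le\varepsilon$, and fix $A$ as in Lemma~\ref{le:hard}. Let $L$ be the largest power of two with $R=L^{d-1}\le r$. Then $R>2^{1-d}r$, and we may assume that $R\ge A$. Put $s=1+dL$ and regard $\bsy=(2x_j-1)_{j=2}^s$ as an element of $[-1,1]^{d\times L}$. Under $\mu$, let $x_1$ be uniform on $[0,1]$ and, independently, let $\bsy=\bsv_i$ with $i$ uniform in $[R]$. This is a mixture of $R$ product distributions.

Let $N$ nodes be given, and put $V=\lceil2AN/R\rceil\le3AN/R$. Call $h$ \emph{good} if at most $R/A$ nodes have their first coordinate in $I_h$. At least $V/2$ indices are good. For each good $h$, let $F_h$ be the form that Lemma~\ref{le:hard} provides for the $\bsy$-parts of these nodes. The function
\[
g(\bsx)=\sum_{h\text{ good}}\psi_h(x_1)F_h(\bsy)
\]
vanishes at all nodes, and
\begin{equation}\label{intg}
\int g\rd\mu\ge\frac V2\cdot\frac1{30V^2}\cdot\frac M{4\Lambda\sqrt R}\ge\frac{M\sqrt R}{720A\Lambda N}.
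\end{equation}

The derivative $\partial_\uu g$ is zero unless $\uu\setminus\{1\}$ contains at most one coordinate from each block. There are $2\binom dkL^k$ such sets $\uu$ that meet exactly $k$ blocks. For them $\gamma_\uu^{-1}\le(2dL)^{\alpha k}$, and $\|\partial_\uu g\|_\infty\le2^kL^{d-k}$ because the $I_h$ are disjoint and the forms are bounded. Since $\alpha+1/p-1=\alpha-1/q\ge0$, it follows that
\begin{equation}\label{normg}
\|g\|_{p,s,\bsgamma}\le C\sum_{k=0}^dL^{d+k(\alpha+1/p-1)}\le CM^{\alpha+1/p}.
\end{equation}
Let $f=g/\|g\|_{p,s,\bsgamma}$. From \eqref{intg}, \eqref{normg} and $M=R^{1+1/(d-1)}$ we obtain
\[
\int f\rd\mu\ge c\,\frac{M^{1/q-\alpha}\sqrt R}{\Lambda N}\ge c\,\frac{R^{\theta-\varepsilon/2}}{\Lambda N}.
\]
Finally $\Lambda\le CR^{\varepsilon/2}$ and $2^{1-d}r<R\le r$, which proves the theorem.
\end{proof}

Let $e(N,r)$ be the supremum, over all $s$ and all mixtures of $r$ product distributions on $[0,1]^s$, of the least worst-case error that a deterministic algorithm with $N$ function values can achieve on the unit ball of \eqref{def:norm}. Adaptive and non-linear algorithms are allowed.

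\begin{corollary}\label{co:order}
Let $1\le p,q\le\infty$ with $1/p+1/q=1$, let $\alpha>(1+1/q)/2$, and put $\theta=\max\{0,1/2+1/q-\alpha\}$. For every $\varepsilon\in(0,1)$ there are $c,C>0$ such that, for all $r,N\in\NN$,
\[
c\,\frac{\min\{r,N\}^\theta}{N^{1+\varepsilon}}\le e(N,r)\le C\,\frac{\min\{r,N\}^\theta}{N^{1-\varepsilon}}.
\]
\end{corollary}

\begin{proof}
By Remark~\ref{re:compare}, Theorem~\ref{thm:upper} applies with $\min\{r,N\}$ in place of $r$. Use it with $\varepsilon/2$ and with an admissible $\lambda$ such that $0<\alpha-1/\lambda\le\varepsilon/2$. Then $\sum_jj^{-\alpha\lambda}<\infty$, and the upper bound follows. For the lower bound, apply Theorem~\ref{thm:lower}, again with $\min\{r,N\}$, to the nodes that the algorithm uses for the zero function. The algorithm returns the same value for $f$ and $-f$.
\end{proof}

\begin{remark}
The hard mixtures in Theorem~\ref{thm:lower} have dimension $s=O(r^\varepsilon)$. The factor $r^{\theta-\varepsilon}$ is therefore present as soon as the dimension is a small power of the number of components.
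\end{remark}

\begin{remark}
For $p\ge2$, a rank argument shows that for $\alpha<(1+1/q)/2$ there is no dimension-independent bound of the form $C(r,\varepsilon)N^{-1+\varepsilon}$ for all $\varepsilon>0$. So Corollary~\ref{co:order} covers the whole range in which such bounds exist, except possibly its endpoint. By monotonicity we may assume that $\alpha\ge1/2$. Let $s=2N$, let $\mu$ be uniform and write $\bsy=2\bsx-\boldsymbol 1$. Let $P$ be the orthogonal projection onto the orthogonal complement of the transformed nodes, and put $f(\bsx)=\bsy^\top P\bsy$. Then $f$ vanishes at the nodes and $\int f\rd\mu=\frac13\operatorname{tr}P\ge N/3$. We have $|f|\le s$, $|\partial_jf|\le4\sqrt s$ and $\partial_i\partial_jf=8P_{ij}$, where $|P_{ij}|\le1$ and $\sum_{i,j}P_{ij}^2\le s$. Hence $\|f\|_{p,s,\bsgamma}\le13s^{2\alpha+1/p}$ and $e(N,1)\ge cN^{1/q-2\alpha}$, where $1/q-2\alpha>-1$.
\end{remark}

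\begin{thebibliography}{99}

\bibitem{ABN} C.~Aistleitner, D.~Bilyk, and A.~Nikolov, Tusn\'ady's problem, the transference principle, and non-uniform QMC sampling. arXiv:1703.06127, 2017.

\bibitem{AD} C.~Aistleitner and J.~Dick, Low-discrepancy point sets for non-uniform measures. Acta Arith. 163 (2014), no.~4, 345--369.

\bibitem{AYZ} N.~Alon, R.~Yuster, and U.~Zwick, Color-coding. J. ACM 42 (1995), no.~4, 844--856.

\bibitem{Bak} N.S.~Bakhvalov, On the approximate calculation of multiple integrals. J. Complexity 31 (2015), no.~4, 502--516. Russian original 1959.

\bibitem{BST} C.~Bayer, M.~Siebenmorgen, and R.~Tempone, Smoothing the payoff for efficient computation of basket option prices. arXiv:1607.05572, 2016.

\bibitem{CDP} T.~Cui, J.~Dick, and F.~Pillichshammer, Quasi-Monte Carlo methods for mixture distributions and approximated distributions via piecewise linear interpolation. arXiv:2304.14786, 2023.

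\bibitem{DP10} J.~Dick and F.~Pillichshammer, Digital Nets and Sequences. Cambridge University Press, Cambridge, 2010.

\bibitem{DP21} J.~Dick and F.~Pillichshammer, Weighted integration over a hyperrectangle based on digital nets and sequences. J. Comput. Appl. Math. 393 (2021), 113509.

\bibitem{DKU} M.~Dolbeault, D.~Krieg, and M.~Ullrich, A sharp upper bound for sampling numbers in $L_2$. Appl. Comput. Harmon. Anal. 63 (2023), 113--134.

\bibitem{HOP} V.N.P.~Ho, A.B.~Owen, and Z.~Pan, Quasi-Monte Carlo with one categorical variable. arXiv:2506.16582, 2025.

\bibitem{Kae} L.~K\"ammerer, Constructing spatial discretizations for sparse multivariate trigonometric polynomials that allow for a fast discrete Fourier transform. Appl. Comput. Harmon. Anal. 47 (2019), no.~3, 702--729.

\bibitem{KS} I.~Klebanov and T.J.~Sullivan, Transporting higher-order quadrature rules: quasi-Monte Carlo points and sparse grids for mixture distributions. arXiv:2308.10081, 2023.

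\bibitem{NSU} S.~Neumayer, M.~Sch\"afer, and T.~Ullrich, Random nodes with positive weights: Richter--Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699, 2026.

\bibitem{SW98} I.H.~Sloan and H.~Wo\'zniakowski, When are quasi-Monte Carlo algorithms efficient for high dimensional integrals? J. Complexity 14 (1998), no.~1, 1--33.

\bibitem{SW01} I.H.~Sloan and H.~Wo\'zniakowski, Tractability of multivariate integration for weighted Korobov classes. J. Complexity 17 (2001), no.~4, 697--721.

\bibitem{Smo} S.A.~Smolyak, Quadrature and interpolation formulas for tensor products of certain classes of functions. Dokl. Akad. Nauk SSSR 148 (1963), 1042--1045.

\bibitem{Ull} M.~Ullrich, Discrepancy and numerical integration for the worst measure. arXiv:2611.37951, 2026.

\bibitem{War} H.E.~Warren, Lower bounds for approximation by nonlinear manifolds. Trans. Amer. Math. Soc. 133 (1968), 167--178.

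\end{thebibliography}
\end{document}
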